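# On the Optimal Decentralised and Fixed-Order Control of Relaxation Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an H-infinity problem with actuator and sensor noise in which the structure of the controller is prescribed. For every stable, strictly proper relaxation system, and in fact every such passive system, optimal decentralised control turns out to be a convex problem, however strongly the ports are coupled. Communication delays are allowed, and no well-posed nonlinear or time-varying controller improves on the linear ones. For the loop-shaping cost we also show that an optimal controller of any prescribed order can be chosen with real poles and positive semi-definite residues. For scalar plants it can always be chosen to be a relaxation system.

## I. Introduction

This paper is about controlling relaxation systems when the structure of the controller is fixed in advance. These systems model RC and RL circuits, heat conduction and viscoelasticity [2]. In a large network two restrictions are typical:

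1. Each actuator sees only some of the measurements, possibly late.
2. The controller has few states.

Pates, Bergeling and Rantzer [1] showed that, with perfect measurements, a relaxation system $G$ is optimally controlled by a multiple of $G(0)$. This controller is itself a relaxation system, but it is dense whenever $G(0)$ is. Related explicit solutions appear in [3], [4]. With noisy measurements, static feedback is in general no longer optimal.

Imposing sparsity is much harder than inheriting it. Controllers can signal to each other through the plant, so nonlinear laws may beat linear ones [5]. The standard route to convexity is quadratic invariance [6], which is also necessary for the set of closed-loop maps to be convex, under suitable assumptions [7]. For a diagonal controller it requires a diagonal plant. Beyond it there are convex restrictions [8], iterative methods [9], and exact results for static state feedback of positive systems [10].

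The main result here is that passivity removes this obstacle. Consider the plant $y=G(u+d)+v$, the control law $u=-Ky$, and the $\mathscr L_2$ gain from $(d,v)$ to $(y,\alpha u)$. The law $K=I$ achieves the gain $\sqrt{1+\alpha^2}$. We prove that at every level below this, the feasible controllers form a convex set in the variable

$$Q=K(I+K)^{-1}.$$

This variable does not involve $G$, and it is diagonal exactly when $K$ is. If the convex problem is infeasible, then every well-posed nonlinear time-varying controller with the same information fails too.

The closest earlier result is that of Gattami, Bernhardsson and Rantzer [11]. They showed that linear decisions are optimal in static minimax teams with signalling, provided the value is below a threshold at which the cost is convex in the decisions. We use the same idea, together with Radner's argument for Gaussian teams [12]. The new points are that passivity puts the optimum within the convex range automatically, and that this holds for dynamic output feedback on an infinite horizon, including stability.

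For relaxation systems we draw two further conclusions. The order needed at each port for near-optimality depends only on the cost weight, the accuracy and a ratio of time constants. Optimal controllers of fixed order also inherit the symmetry of the plant. Section III contains these results, and Section IV solves a fully coupled network with any number of ports exactly.

## Notation

Transfer functions have real coefficients, and $\mathscr{RH}_\infty$ denotes the stable proper rational ones. Order means McMillan degree. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. Signals are locally square integrable, and $\|\cdot\|_T$ and $\langle\cdot,\cdot\rangle_T$ refer to $\mathscr L_2[0,T]$. The extended axis is $j\mathbb R\cup\{\infty\}$.

## II. Preliminaries

**Definition 1.** A relaxation system is a transfer function $D+\sum_i R_i/(s+\lambda_i)$ with $D\succeq0$, $R_i\succeq0$ and $\lambda_i\ge0$.

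We use the following case of a result of Willems [2, Theorem 9].

**Theorem 1.** *A stable, strictly proper $G$ is a relaxation system if and only if it has a minimal realisation*

$$G(s)=B^T(sI-A)^{-1}B,\qquad A=A^T\prec0. \tag{1}$$

A square $G\in\mathscr{RH}_\infty$ is passive if $G+G^*\succeq0$ on the imaginary axis, or equivalently if $\langle p,Gp\rangle_T\ge0$ for all $p$ and $T$. In that case

$$L=(I+G)^{-1}$$

is stable and $\|L\|_\infty\le1$.

The system (1) is passive. Moreover, for $\operatorname{Re}s\ge0$, the equality $\operatorname{Re}f^*G(s)f=0$ forces $Bf=0$. It follows that every stable relaxation system stabilises (1) in negative feedback.

**Example 1.** Let

$$g_1(s)=\frac{2}{s+1}+\frac{100}{s+100},\qquad g_2(s)=\frac{100}{3(s+100)}.$$

Connect $m\ge2$ terminals to a common node, each through the RC impedance $g_2$. Ground that node through the RC impedance $(g_1-g_2)/m$. The map from injected currents to terminal voltages is the relaxation system

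$$G=g_2I+(g_1-g_2)\tfrac1m\mathbf 1\mathbf 1^T.$$

Every port affects every other, so the diagonal controllers are not quadratically invariant under $G$.

## III. Results

Throughout, $G\ne0$ is an $m\times m$ stable, strictly proper, passive system of order $n$, initially at rest, and

$$y=G(u+d)+v,\qquad z=(y,\alpha u),\qquad w=(d,v), \tag{2}$$

where $\alpha>0$. A scalar weight on $v$ can be absorbed by rescaling $y$, $G$ and $\alpha$. The cost $J$ of a controller is the least $\gamma$ such that $\|z\|_T\le\gamma\|w\|_T$ for all $w$ and $T$. For a proper rational law $u=-Ky$, the cost is finite exactly when $K$ is internally stabilising, and it is then the closed-loop $\mathscr H_\infty$ norm.

An *information pattern* is an array of delays $\tau_{il}\in[0,\infty]$ with $\tau_{ii}=0$ that satisfies the triangle inequality. A map $y\mapsto u$ *respects* $\tau$ if $u_i$ on $[0,t]$ is determined by the signals $y_l$ on $[0,t-\tau_{il}]$. Fully decentralised control corresponds to $\tau_{il}=\infty$ for $i\ne l$.

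A possibly nonlinear and time-varying law $u=\mathcal K(y)$ is *admissible* if it respects $\tau$ and is well posed in the following sense:

- Its loop with (2) has a unique solution for every $w$.
- The equation $u=\mathcal K(a+u)$ has a solution $u=\mathcal Q(a)$, where $\mathcal Q$ is Borel measurable and respects $\tau$.

By Picard iteration, strictly proper state-space controllers with globally Lipschitz data are well posed.

**Problem 1.** Given $\tau$, find the infimum $\gamma_\star$ of $J$ over the admissible controllers, and controllers that approach it.

**Problem 2.** Let $\alpha=1$. Minimise $J$ over all proper rational $K$ of order at most $k$.

**Remark 1.** For $\alpha=1$, $1/J$ is the normalised coprime factor stability margin used in $\mathscr H_\infty$ loop shaping [13].

Let $\mathcal S$ be the linear space of matrices with entries $e^{-s\tau_{il}}q_{il}(s)$. Here $q_{il}\in\mathscr{RH}_\infty$ is strictly proper if $\tau_{il}>0$, and the entry is zero if $\tau_{il}=\infty$. Put $\bar\gamma=\sqrt{1+\alpha^2}$ and $\Delta=I-Q+GQ$. The following inequality is always understood to hold on the whole extended axis:

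$$\Pi_\gamma(Q):=(I-Q)^*(I-Q)+\alpha^2Q^*Q-\gamma^2\Delta^*(I+GG^*)^{-1}\Delta\prec0. \tag{3}$$

**Theorem 2.** *The controller $K=I$ has $J\le\bar\gamma$. For every $0<\gamma\le\bar\gamma$:*

1. *The solutions $Q\in\mathcal S$ of (3) form a convex set.*
2. *For each solution, $K=Q(I-Q)^{-1}$ is admissible and has $J<\gamma$. Every proper rational $K$ that respects $\tau$ and has $J<\gamma$ arises in this way.*
3. *If there is no solution, then every admissible controller has $J\ge\gamma$.*

Problem 1 therefore reduces, without conservatism, to bisection over convex feasibility problems. If (3) is infeasible at $\bar\gamma$, then $K=I$ is optimal.

The mechanism is that the disturbance can cancel all signalling through the plant. It can arrange that the effect of $u$ on the measurement is just $u$ itself, and by passivity this takes no more energy than $u$ contains.

*Proof.* We first change the disturbance coordinates to expose the convexity. We then treat linear controllers, and finally construct a random disturbance that defeats the nonlinear ones.

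*Stage 1:* For a trajectory of (2), define

$$a=y-u,\qquad b=d+y-v.$$

Then $b+u=(I+G)(u+d)$, and so

$$y=a+u,\qquad d=L(b+u)-u,\qquad v=a-b+L(b+u). \tag{4}$$

Conversely, (4) turns any triple $(a,b,u)$ into a trajectory of (2). For some $c$ depending only on $\alpha$,

$$|(a,b,u)|^2\le c\,(|z|^2+|w|^2). \tag{5}$$

At a fixed frequency, let $\Psi(a,b,u)=|z|^2-\gamma^2|w|^2$. For signals, let $\Psi_T(a,b,u)=\|z\|_T^2-\gamma^2\|w\|_T^2$.

Suppose $a=b=0$, and put $p=Lu$. Then $z=(u,\alpha u)$, $w=(-Gp,p)$ and $u=p+Gp$. Passivity gives $|w|\le|u|$ and $\|w\|_T\le\|u\|_T$. Hence

$$\Psi(0,0,u)\ge(\bar\gamma^2-\gamma^2)|u|^2,\qquad \Psi_T(0,0,u)\ge(\bar\gamma^2-\gamma^2)\|u\|_T^2. \tag{6}$$

Both forms are therefore convex in $u$, and strongly convex if $\gamma<\bar\gamma$.

Now fix a frequency and a vector $a$, and let $u=-Qa$. As $b$ varies, $w$ ranges over all solutions of $Gd+v=\Delta a$. Taking the solution of least norm gives

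$$a^*\Pi_\gamma(Q)a=\max_b\Psi(a,b,-Qa).$$

The right side is convex in $Q$, which proves 1). It also follows that (3) holds exactly when the form $(a,b)\mapsto\Psi(a,b,-Qa)$ is negative definite on the extended axis. Denote the matrix of this form by $\Xi_Q$.

*Stage 2:* With $K=Q(I-Q)^{-1}$, the closed loop is

$$z=\begin{bmatrix}I-Q\\-\alpha Q\end{bmatrix}\Delta^{-1}\begin{bmatrix}G&I\end{bmatrix}w. \tag{7}$$

The controller $K=I$ corresponds to $Q=I/2$, for which $\Delta^{-1}=2L$ is stable. Since $(I+G)(I+G)^*\succeq I+GG^*$, we have $\Pi_{\bar\gamma}(I/2)\preceq0$. So its cost is at most $\bar\gamma$.

Let $Q\in\mathcal S$ solve (3), and put $Q_t=tQ+(1-t)I/2$. By convexity, $\Pi_{\bar\gamma}(Q_t)\prec0$ for $0<t\le1$. The corresponding $\Delta_t$ is therefore invertible on the extended axis for all $t\in[0,1]$. Each $\Delta_t$ is analytic in the right half plane and continuous on its closure, including infinity. By the argument principle, $\det\Delta_1$ has as many zeros there as $\det\Delta_0$, namely none. Thus (7) is stable, and by (3) its norm is less than $\gamma$.

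In particular, $I-Q(\infty)=\Delta(\infty)$ is invertible. The matrices that vanish wherever $\tau_{il}>0$ form an algebra, so this inverse respects $\tau$. The Neumann series for the remaining Volterra part, together with the triangle inequality, shows that $K$ respects $\tau$. It is admissible, with $\mathcal Q=-Q$.

Conversely, let $K$ be proper and rational, respect $\tau$, and have $J<\gamma$. After decreasing $\gamma$ we may assume $\gamma<\bar\gamma$. If $I+K(\infty)$ had a null vector $v$, then at infinite frequency $y=u=v$, giving $J\ge\bar\gamma$. So $Q=K(I+K)^{-1}$ is proper, and it respects $\tau$.

For every $a$ and $T$ we have $\Psi_T(a,0,-Qa)\le0$. By (6), $\|Qa\|_T$ is then at most a fixed multiple of $\|a\|_T$, so $Q$ is stable. Finally, $|z|\le J|w|$ and (5) give $\Xi_Q\prec0$. This proves 2).

*Stage 3:* Suppose that (3) has no solution, but that an admissible $\mathcal K$ has cost $\gamma_0<\gamma$. Again we may assume $\gamma<\bar\gamma$.

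The norm of $G$ on $\mathscr L_2[0,T]$ tends to zero with $T$. Taking $d=0$ and $T\to0$ therefore shows that $\gamma_0\ge1$. Let $\mathcal S_0$ be the strictly proper elements of $\mathcal S$. As $\gamma>1$, we have $\Xi_Q(\infty)\prec0$ for $Q\in\mathcal S_0$.

Consider the continuous Hermitian matrix functions on the extended axis that dominate $\Xi_Q$ for some $Q\in\mathcal S_0$. By (6) they form a convex set. By assumption this set misses the open cone of negative definite functions. The Hahn–Banach and Riesz theorems give a nonzero positive semi-definite matrix measure $\Phi$ with

$$\int\operatorname{tr}(\Xi_Q\,d\Phi)\ge0\qquad\text{for all }Q\in\mathcal S_0. \tag{8}$$

We may take $\Phi$ to be conjugate symmetric. Any mass at infinity contributes negatively to (8). It can therefore be deleted, and what remains is nonzero. Then $\Phi$ is the spectral measure of a real, zero-mean, mean-square continuous, stationary Gaussian process $(a,b)$.

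Write (4) as $(z,w)=F(a,b)+Hu$ with $F,H\in\mathscr{RH}_\infty$, and let $\Gamma=\operatorname{diag}(I,-\gamma^2I)$. For $u=-Qa$, (8) says that the stationary output $o=F(a,b)+Hu$ satisfies $\mathbb E\,o^T\Gamma o\ge0$.

This functional of $u$ is continuous and strongly convex. It has a minimiser $u^\circ$ in the mean-square closure of $\{Qa:Q\in\mathcal S_0\}$, and the minimum is nonnegative. Let $o^\circ$ be the corresponding output. Let $\eta$ be the stationary process obtained by filtering $\Gamma o^\circ$ through $H(j\omega)^*$. Optimality gives

$$\mathbb E\,\eta(t)^T(Qa)(t)=0\qquad\text{for all }Q\in\mathcal S_0,$$

and hence $\mathbb E\,\eta^Tu^\circ=0$.

Choose $Q$ with the single nonzero entry $e^{-s\tau_{il}}/(s+\lambda)$, and vary $\lambda>0$. By uniqueness of the Laplace transform, $\eta_i(t)$ is uncorrelated with $a_l(t')$ whenever $t'\le t-\tau_{il}$. These variables are jointly Gaussian, so $\eta_i(t)$ is independent of all such $a_l(t')$ taken together.

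Now restrict $(a,b)$ to $t\ge0$, set $u=\mathcal Q(a)$, and run (4) from rest. Since $u=\mathcal K(y)$, each sample path is a closed-loop trajectory. So $\|z\|_T\le\gamma_0\|w\|_T$. By (5) and convexity, there is a $c_1>0$ such that

$$-c_1\|(a,b,u)\|_T^2\ge\Psi_T(a,b,u)\ge\Psi_T(a,b,u^\circ)+2\langle\eta_T,u-u^\circ\rangle_T, \tag{9}$$

where $2\eta_T$ is the gradient of $\Psi_T(a,b,\cdot)$ at $u^\circ$.

The response to $(a,b,u^\circ)$ from rest differs from $o^\circ$ by an exponentially decaying transient. The adjoint of $H$ on $[0,T]$ differs from the stationary filter by a transient that decays backwards from $T$. Both transients have expected energy bounded uniformly in $T$. Therefore

$$\mathbb E\,\Psi_T(a,b,u^\circ)\ge-O(\sqrt T),\qquad \mathbb E\|\eta_T-\eta\|_T^2=O(1).$$

The Cauchy–Schwarz inequality applied to (9) also gives $\mathbb E\|u\|_T^2=O(T)$.

Since $\mathcal Q$ respects $\tau$, the average of $u_i$ over $[t-h,t]$ is independent of $\eta_i(t)$. Letting $h\to0$ gives $\mathbb E\langle\eta,u\rangle_T=0$. Thus

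$$\mathbb E\langle\eta_T,u-u^\circ\rangle_T=\mathbb E\langle\eta_T-\eta,u-u^\circ\rangle_T=O(\sqrt T).$$

Taking expectations in (9) now yields $c_1T\operatorname{tr}\Phi(\mathbb R)\le O(\sqrt T)$, which is false for large $T$. This proves 3). ∎

For relaxation systems, (3) can be truncated with an error that has no direct dependence on $n$ or $m$. Let $\lambda_-$ and $\lambda_+$ be the smallest and largest eigenvalues of $BB^T-A$. Put $\kappa=\lambda_+/\lambda_-$ and $\lambda_0=\sqrt{\lambda_-\lambda_+}$.

**Theorem 3.** *Let $G$ be given by (1), and let every $\tau_{il}$ be $0$ or $\infty$. For each $N\ge1$ there is a $Q\in\mathcal S$ of the form*

$$Q(s)=\sum_{i=0}^NQ_i\left(\frac{\lambda_0-s}{\lambda_0+s}\right)^i \tag{10}$$

*whose controller has $J\le\gamma_\star+c\sqrt\kappa/N$. The constant $c$ depends only on $\alpha$.*

For $\gamma<\bar\gamma$, a Schur complement and the KYP lemma [14] turn (3) into a linear matrix inequality in the $Q_i$. Such a controller can therefore be found by semi-definite programming. In the fully decentralised case it has at most $N$ states per port.

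*Proof.* All constants depend only on $\alpha$. Let $\delta=\pi\sqrt\kappa/(N+2)$. We may assume $\bar\gamma-\gamma_\star>c_0\delta$ for a large constant $c_0$, since otherwise $Q=I/2$ suffices. Then $\delta$ is small, and $\gamma=\gamma_\star+\delta$ satisfies $\bar\gamma^2-\gamma^2\ge\delta$. By Theorem 2, some $Q\in\mathcal S$ solves (3).

Regard $Q$ and $L$ as functions of $\zeta=(\lambda_0-s)/(\lambda_0+s)$ on the unit circle. We have $L=I-B^T(sI+BB^T-A)^{-1}B$ and $\|(BB^T-A)^{-1/2}B\|\le1$. For imaginary $s$ and $s'$, this gives

$$\|L(s)-L(s')\|\le\max_{\lambda_-\le\lambda\le\lambda_+}\left|\frac{\lambda}{s+\lambda}-\frac{\lambda}{s'+\lambda}\right|\le\frac{\sqrt\kappa}{2}|\zeta-\zeta'|.$$

Let $\operatorname{av}$ denote averaging over $t\in[-\pi,\pi]$ against the Fejér–Korovkin kernel. This is an even, nonnegative trigonometric polynomial of degree $N$ and unit mass, with $\operatorname{av}\cos t=\cos(\pi/(N+2))$ [15]. The function $\bar Q(\zeta)=\operatorname{av}Q(e^{jt}\zeta)$ lies in $\mathcal S$ and has the form (10).

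Fix $\zeta$, $a$ and $b$, and let a subscript $t$ denote evaluation at $e^{jt}\zeta$. Then $\operatorname{av}\|L_t-L_0\|^2\le\delta^2$. Put $u_t=-Q(e^{jt}\zeta)a$ and $\bar u=\operatorname{av}u_t$. Let $2\eta_t$ be the gradient of $\Psi_t$ in $u$ at $\bar u$. By (3) and (6),

$$0\ge\Psi_t(a,b,\bar u)+2\operatorname{Re}\eta_t^*(u_t-\bar u)+\delta|u_t-\bar u|^2.$$

On averaging we may replace $\eta_t$ by $\eta_t-\eta_0$. Completing the square then gives

$$\operatorname{av}\Psi_t(a,b,\bar u)\le\delta^{-1}\operatorname{av}|\eta_t-\eta_0|^2.$$

The coefficients of $\Psi$ are quadratic in $L$ and $L^*$, and $\|L\|\le1$, so they are Lipschitz in $L$. With (5), it follows that

$$\Psi_0(a,b,\bar u)\le c_1\delta(|z|^2+|w|^2).$$

Hence $\bar Q$ solves (3) at the level $\gamma+c_2\delta$. This level is below $\bar\gamma$ if $c_0$ is large enough, and Theorem 2 applies. ∎

We now turn to Problem 2. The general theory gives two matrix inequalities coupled by a rank condition [16]. For relaxation systems, convexity allows a controller to be averaged with its transpose. This doubles its order, but the extra states can be removed again.

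**Theorem 4.** *Let $G$ be given by (1). Let $\varepsilon=\varepsilon_k$ be the least nonnegative number for which there is a $U\in\mathbb R^{n\times k}$ with*

$$Y:=I-UU^T\succeq0,\qquad R:=\varepsilon^2YBB^TY-\varepsilon(AY+YA)-BB^T\succeq0. \tag{11}$$

*Then the optimal cost in Problem 2 is $\gamma=\sqrt{1+\varepsilon^2}$. It is attained by*

$$K(s)=\varepsilon I+\gamma^2B^TU\Big(s(2I-U^TU)-U^T(A+\varepsilon BB^T)U\Big)^{-1}U^TB, \tag{12}$$

*which has real poles and positive semi-definite residues. Problem 2 is solved by a relaxation system in each of the following cases:*

1. $\|G(0)\|\le\sqrt3$.
2. $k\ge n-1$.
3. $m=1$.

Formula (12) was suggested by Glover's all-pass construction [17].

*Proof.* Write $p=u+d$ for the plant input, $x$ for its state, $r=B^Tx$ for its output, and $f=Ky$. For $\varepsilon>0$ and $\gamma=\sqrt{1+\varepsilon^2}$, define

$$\sigma=\varepsilon(|p|^2+|r|^2+|y|^2+|f|^2)+2\gamma(p^Tf-r^Ty).$$

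With $\theta=\varepsilon/\gamma$,

$$\varepsilon\sigma=\gamma^2(|y-\theta r|^2+|f+\theta p|^2)-|y|^2-|f|^2.$$

A plant trajectory scaled by $\theta$ is again a plant trajectory. So $J\le\gamma$ if and only if $\int_0^T\sigma\,dt\ge0$ for all $p$, $y$ and $T$.

*Stage 1:* We show that any solution of (11) gives $J\le\gamma$. Since $B\neq0$, necessarily $\varepsilon>0$. If $Yx=0$, then $x^TRx=-|B^Tx|^2$. Hence $B^Tx=0$ and $Rx=0$, which gives $YAx=0$. By observability, $Y$ is invertible.

Let $M=2I-U^TU$, and realise (12) as

$$M\dot\xi=U^T\big(A\psi+B(\gamma y+\varepsilon\phi)\big),\qquad f=\varepsilon y+\gamma\phi,$$

where $\psi=U\xi$ and $\phi=B^T\psi$. Put $h=Y^{-1}(x+\psi)$, so that

$$x=h-U(\xi+U^Th),\qquad r+\phi=B^TYh. \tag{13}$$

Consider the storage function

$$V=h^TYh+2x^T\psi+2|\xi|^2=(h+\psi)^TY(h+\psi)+\xi^TM(I-U^TU)\xi\ge0.$$

Its gradients in $x$ and $\xi$ are $2(h+\psi)$ and $2M(\xi+U^Th)$. With $e=p+\gamma y+\varepsilon\phi$, substitution gives

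$$\begin{aligned}\dot V&=2h^TAYh+2(r+\phi)^Tp+2(B^Th-r)^Te,\\ \sigma&=\varepsilon|e|^2+\varepsilon|r+\phi|^2+2(r+\phi)^Tp-2r^Te.\end{aligned}$$

Therefore

$$\varepsilon(\sigma-\dot V)=|\varepsilon e-B^Th|^2+h^TRh\ge0, \tag{14}$$

and $J\le\gamma$.

The minimum defining $\varepsilon_k$ exists by compactness. Writing $g_0=\|G(0)\|$ and taking $U=0$ shows that

$$\varepsilon_k\le\varepsilon_0=\big(\sqrt{1+g_0^2}-1\big)/g_0<1. \tag{15}$$

*Stage 2:* Let $K$ have order at most $k$ and $J<\gamma<\sqrt2$. We show that (11) is feasible with $\varepsilon=\sqrt{\gamma^2-1}$. In view of (15), this proves optimality.

The cost is the norm of the idempotent

$$\Theta_K=\begin{bmatrix}I\\K\end{bmatrix}(I+GK)^{-1}\begin{bmatrix}I&G\end{bmatrix}.$$

Complementary nontrivial projections have equal norms. Since $G=G^T$, the matrix $(I-\Theta_K)^T$ equals $\Theta_{K^T}$ up to the signs and order of its blocks. Hence $K^T$ has the same cost as $K$. By Theorem 2, the controller with parameter $Q_s=(Q+Q^T)/2$ also has $J<\gamma$.

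From a minimal realisation $(A_q,B_q,C_q,D_q)$ of $Q$, form

$$A_s=\begin{bmatrix}A_q&0\\0&A_q^T\end{bmatrix},\qquad B_s=\frac1{\sqrt2}\begin{bmatrix}B_q\\C_q^T\end{bmatrix},\qquad \Sigma_0=\begin{bmatrix}0&I\\I&0\end{bmatrix}.$$

The new controller is

$$\dot\xi=A_s\xi+B_s(y+f),\qquad f=B_s^T\Sigma_0\xi+\tfrac12(D_q+D_q^T)(y+f).$$

Give the closed loop the input $\tilde w=(y-r,\,p+f)$ and the output $\tilde z=(p-f,\,y+r)$. Its state matrix is Hurwitz, because $A$ and $A_s$ are Hurwitz and $\Delta^{-1}$ is stable. With $\mu=\gamma+\varepsilon$,

$$2\sigma=\mu|\tilde w|^2-\mu^{-1}|\tilde z|^2.$$

Applying this at a slightly smaller $\gamma$ shows that the gain from $\tilde w$ to $\tilde z$ is less than $\mu$.

Take two solutions, indexed by 1 and 2. Up to terms that are symmetric in the indices,

$$x_1^T\dot x_2\equiv r_1^Tp_2,\qquad \xi_1^T\Sigma_0\dot\xi_2\equiv f_1^Ty_2,\qquad \tilde z_1^T\tilde w_2\equiv2r_1^Tp_2-2f_1^Ty_2.$$

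Lemma 1 in the Appendix therefore applies with $\Sigma=2\operatorname{diag}(I,-\Sigma_0)$, which has at most $k$ negative eigenvalues. The plant block of the resulting $P$ is $2I$ plus a positive semi-definite matrix of rank at most $k$. It can thus be written as $2Y^{-1}$, with $Y=I-UU^T$ and $U\in\mathbb R^{n\times k}$.

Evaluate the dissipation inequality of the lemma at $\xi=0$, $y=f=0$, $x=Yh$ and $p=B^Th/\varepsilon$. The result is $h^TRh\ge0$ for all $h$, as required.

*Stage 3:* It remains to treat the three cases.

In case 1), (15) gives $\varepsilon g_0\le1$. Hence $A+\varepsilon BB^T\preceq0$, and (12) is a relaxation system.

In case 2), let $X\succ0$ solve $AX+XA-XBB^TX+BB^T=0$. By [13], the optimal cost over all orders is $\sqrt{1+\|X\|^2}$. For $\varepsilon>\|X\|$, a cost of at most $\gamma$ is achieved by the central controller

$$\gamma^2B^TX\big(s(\varepsilon^2I-X^2)+Z\big)^{-1}XB,\qquad Z=(\varepsilon^2I-X^2)(BB^TX-A)+\gamma^2XBB^T.$$

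Let $\Lambda\succeq0$ solve $X\Lambda+\Lambda X=BB^T$. The Riccati equation gives $A=X\Lambda X-\Lambda$. Substituting for $A$ and $BB^T$ shows that

$$Z=\varepsilon^2(I+X^2)\Lambda(I+X^2)-\gamma^2XAX\succ0.$$

We may therefore let $\varepsilon\downarrow\|X\|$. The pointwise limit is a stable relaxation system of order at most $n-1$. It stabilises $G$, and so it is optimal.

In case 3), first assume $n\ge2k+2$. Let $\nu\le k$ be the least index with $\varepsilon_\nu=\varepsilon_k$, and take $U$ with $\nu$ columns. Then (12) has order exactly $\nu$. Write it as $n_K/d_K$, with $n_K$ and $d_K$ coprime and $d_K$ monic. On the imaginary axis, put

$$\chi=d_K+Gn_K,\qquad E=(\bar Gd_K-n_K)/\chi.$$

The closed-loop gain at each frequency is $\sqrt{1+|E|^2}$. Call a point of the extended axis *active* if $|E|=\varepsilon$. Infinity is active, with $E(\infty)=-\varepsilon$.

At a finite active point $s$ there is a complex exponential solution with $\sigma=0$ and $p\ne0$. Along it $V$ is constant, so (14) gives $Rh=0$. By (13),

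$$(sI-A)^{-1}B\in\ker R+\operatorname{range}U.$$

The form $R$ equals $-2\varepsilon A\succ0$ on $\ker U^T\cap\ker B^T$. Hence $\dim\ker R\le\nu+1$. By controllability, any $n$ vectors $(sI-A)^{-1}B$ with distinct $s$ are independent. So there are at most $2\nu+1$ finite active points.

Next multiply $n_K$ and $d_K$ by $(s+1)^{k-\nu}$ and perturb their coefficients. Small perturbations preserve closed-loop stability. The first variation of $E$ is

$$\dot E=-\frac{(1+|G|^2)\,q}{(s+1)^{k-\nu}\chi^2},$$

where, by coprimeness, $q$ can be any real polynomial of degree at most $k+\nu$. By optimality, $\rho=-\dot E/E$ cannot be positive at every active point.

If there were at most $k+\nu$ finite active points, interpolation would give $\rho=1$ at all of them and at infinity. Thus $\nu=k$, and there are exactly $2k+1$ finite active points $s_l$. By conjugate symmetry one of them is $s_0=0$.

Let $\Omega(s)=\prod_l(s-s_l)$. The coefficient of $s^{2k}$ in $q$ is $\sum_lq(s_l)/\Omega'(s_l)$. So, apart from conjugate symmetry, the only constraint on the active values of $\rho$ is

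$$\varepsilon\rho(\infty)+\sum_lc_l\rho(s_l)=0,\qquad c_l=\frac{E\chi^2}{(1+|G|^2)\Omega'}(s_l).$$

If $c_0$ were negative, taking $\rho(0)$ large would allow all these values to be positive. Since $\Omega'(0)>0$, we conclude that $E(0)=\varepsilon$. Therefore

$$K(0)=\frac{g_0-\varepsilon}{1+\varepsilon g_0}<g_0,\qquad 1+G(0)K(0)>0.$$

Suppose $K$ had a positive pole. Its residues are positive, so $1+GK$ would tend to $-\infty$ just to the left of the smallest such pole. Then $1+GK$ would have a positive zero, contradicting stability. Hence $K$ is a stable relaxation system.

If $n<2k+2$, add to $G$ a vanishing multiple of a relaxation system with $2k+2$ new poles. The optimal controllers just constructed have the form $\varepsilon+\sum_{l=1}^kk_l/(1+t_ls)$, with nonnegative coefficients and bounded static gain. Along a subsequence the gains converge, and each $t_l$ converges in $[0,\infty]$. The controllers then converge at every nonzero finite frequency to a stable relaxation system of order at most $k$. This limit stabilises $G$. It is optimal because the cost of any fixed stabilising competitor is continuous in the plant. ∎

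## IV. Examples

### A. Decentralised Control of a Star Network

Take the network in Example 1, with $\alpha=1$ and no communication. The plant is unchanged by permutations of its ports. By convexity, any solution of (3) can be averaged over them to give a solution $Q=qI$.

At $s=0$, (3) says that the vector $(1-q,q)$ makes an angle less than $\arccos(1/\gamma)$ with the lines spanned by $(1,3)$ and $(1,1/3)$. These lines are $2\arctan(1/2)$ apart. By Theorem 2, every admissible controller therefore has $J\ge\sqrt5/2$.

Now use at each port the relaxation system

$$K_\star(s)=\frac12+\frac5{s+10}.$$

Direct calculation at $s=j\omega$ gives

$$\begin{aligned}|1+g_1K_\star|^2-4|\bar g_1-K_\star|^2&=\frac{5595\,\omega^4+2688000\,\omega^2}{(\omega^2+1)(\omega^2+10^2)(\omega^2+10^4)},\\ |1+g_2K_\star|^2-4|\bar g_2-K_\star|^2&=\frac{31600\,\omega^2}{3(\omega^2+10^2)(\omega^2+10^4)}.\end{aligned}$$

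Both expressions are nonnegative, so $J^2\le1+1/4$. Thus $K_\star I$ is optimal among all admissible decentralised controllers, for every $m\ge2$. It is the admittance of a 2 Ω resistor in parallel with a series connection of 2 Ω and 0.2 H.

Both the dynamics and the information constraint matter here. The first value below follows from [13], and the third from (15).

| Controller | Cost |
|---|---|
| Best centralised | 1.096 |
| Best decentralised | $\sqrt5/2\approx1.118$ |
| Best static, even if centralised | 1.233 |
| $K=I$ | $\sqrt2\approx1.414$ |

### B. One Controller for Many Networks

The map from $K$ to $Q$ is the same for every plant. Suppose a single rational decentralised controller must serve a finite list of passive networks, for instance one for each line outage. By Theorem 2, its worst-case cost is minimised by imposing (3) once for each network, which is still a convex problem.

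Physical realisability can be imposed in the same way. The controller is reciprocal exactly when $Q=Q^T$, and positive real exactly when $\|I-2Q\|_\infty\le1$. Both conditions are convex.

## V. Conclusions

For passive plants with actuator and sensor noise, optimal decentralised $\mathscr H_\infty$ control is convex, and linear time-invariant controllers approach the best performance of any admissible controller. For relaxation systems, the order required per port is governed by a ratio of time constants, and optimal fixed-order controllers inherit the symmetry of the plant.

The results concern the cost in (2), whose optimum lies between $1$ and $\sqrt{1+\alpha^2}$. They do not cover arbitrary frequency weights or the state disturbances of [1]. Condition (11) is not claimed to be convex. Outside the three cases of Theorem 4, we do not know whether an optimal fixed-order controller can always be taken to be a relaxation system.

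## Appendix

The following is a bounded-real form of Willems' result that a reciprocal dissipative system has a storage function compatible with its reciprocity [2]. The averaging argument is also due to him.

**Lemma 1.** *Let $\dot x=\mathcal Ax+\mathcal Bw$, $z=\mathcal Cx+\mathcal Dw$ have $\mathcal A$ Hurwitz and gain less than $\mu$. Let $\Sigma$ be symmetric and invertible, with $k$ negative eigenvalues. Suppose that the bilinear form $x_1^T\Sigma\dot x_2-z_1^Tw_2$ is symmetric in $(x_1,w_1)$ and $(x_2,w_2)$. Then there is a $P\succ0$ such that $P-\Sigma$ is positive semi-definite of rank $k$, and*

$$2x^TP\dot x\le\mu|w|^2-\mu^{-1}|z|^2\qquad\text{for all }x,w.$$

*Proof.* The symmetry assumption says that $\Sigma\mathcal A=\mathcal A^T\Sigma$, $\mathcal C^T=\Sigma\mathcal B$ and $\mathcal D=\mathcal D^T$. The dissipation inequality is equivalent to

$$\begin{bmatrix}\mathcal A^TP+P\mathcal A&P\mathcal B&\mathcal C^T\\ \mathcal B^TP&-\mu I&\mathcal D\\ \mathcal C&\mathcal D&-\mu I\end{bmatrix}\preceq0.$$

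Its solutions form a closed convex set, which contains some $P_0\succ0$ by the bounded real lemma.

Let $P\succ0$ be a solution. Apply the congruence $\operatorname{diag}(P^{-1}\Sigma,I,I)$, and exchange the last two block rows and columns. This shows that $\Sigma P^{-1}\Sigma$ is also a solution. Hence so is every iterate of

$$P_{i+1}=\tfrac12\big(P_i+\Sigma P_i^{-1}\Sigma\big).$$

Choose coordinates in which $P_0=I$ and $\Sigma$ is diagonal. The iteration is then Newton's method for $(\Sigma^2)^{1/2}$, and its limit has the required properties. ∎
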